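# DECISION-RELEVANT REPRESENTATIONS WITHOUT ATOM COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem shows that a learned latent state keeps a rare, action-flipping cue once every fine-grained observation ("atom") has been seen often enough under every action. Each irrelevant bit in the observation can halve this coverage. We replace it by *link coverage* $\kappa$, which measures how well the data connect the blocks of competing candidate representations and can be exponentially larger. Our learner tests candidates on pooled data and returns the common coarsening of all that pass. Suppose there are $m$ candidates per stage, each with at most $K$ blocks, and the Bellman quotient is among them. With high probability the learned code discards all nuisance, at any sample size and with no separation assumption. After $n$ episodes of length $H$, its Q-error and its regret are both $\widetilde O\big(K\sqrt{H^3(K+\log m)/(n\kappa)}\big)$. Link coverage is necessary for every candidate class and every behavior distribution. For large classes, the regret is minimax optimal among nuisance-invariant learners, up to a universal constant. A second learner needs no bound on $K$ and no bisimulation among the candidates. It lowers the horizon cost of the earlier retention theorem from $H^4$ to the optimal $H^3$.

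## 1 INTRODUCTION

A driving log contains a thousand red lights, each under its own combination of weather, watermark and camera gain. The log holds plenty of evidence about red lights and almost none about any single frame. A learner that must certify frames one at a time cannot use that evidence.

Coverage-calibrated Bellman quotients (CBQ; Anonymous, 2027) work in this way. CBQ compares individual atoms and returns the smallest partition that passes its tests. Let $\mathcal U$ be the atom alphabet, $\Phi$ the candidate class, and $q$ the smallest atom–action probability. The main theorem of that paper retains a cue of action gap $\Delta$ after about
$$H^4(|\mathcal U|+\log|\Phi|)/(q\Delta^2)$$
episodes, and its regret bound costs a further $H^2$. It guarantees that nuisance is removed only under a separation condition. Its lower bound matches only for $H=1$.

Both $1/q$ and $|\mathcal U|$ grow exponentially with the number of nuisance factors. This raises the question: *which part of the coverage requirement belongs to the problem, and which part to the learner?*

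We answer it with two changes to the learner. Evidence is pooled over intersections of candidate blocks. The learner also stops choosing among the surviving candidates, and merges whatever any of them merges. The true quotient survives, so the resulting code never depends on nuisance. This keeps the tests at the preceding stage valid.

**Contributions.**

1. **A guarantee without atom coverage.** Q-error, regret, retention and exact recovery depend on link coverage, and on neither $q$ nor $|\mathcal U|$. Nuisance is merged at every sample size (Theorems 1 and 3).
2. **An improvement in the full generality of CBQ.** A second learner adapts to the best candidate, exact or approximate. Its value bound is never worse than that of CBQ beyond a constant, and it replaces $H^4|\mathcal U|$ by $H^3\log|\mathcal U|$ (Theorem 4).
3. **Obstructions for every class and long horizons.** Link coverage determines the sample complexity for each class, up to factors polynomial in $K$, $H$ and logarithms (Theorem 5). The worst-case rate is tight in $K,H,\kappa,n$ and $\log m$ together (Theorem 6).

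## 2 Related Work

Table 1: **Episodes needed for accuracy $\varepsilon$ with an exact reference.** Constants and $\log(H|\mathcal A|/\delta)$ are omitted. The coverages satisfy $q\le\kappa^{\rm cell}\le\kappa$.

| Result | Q-error $\varepsilon$ | Regret $\varepsilon$ | Compression |
|---|---|---|---|
| CBQ | $H^4(\lvert\mathcal U\rvert+\log\lvert\Phi\rvert)/(q\varepsilon^2)$ | $H^2$ times more | nuisance merged under separation |
| Theorem 1 | $K^2H^3(K+\log m)/(\kappa\varepsilon^2)$ | the same | nuisance merged at every $n$ |
| Theorem 4 | $H^3\log(mK)/(\kappa^{\rm cell}\varepsilon^2)$ | $H^2$ times more | at most $K$ codes |

**Tabular offline learning.** Without compression, $\widetilde O(H^3/(q\varepsilon^2))$ episodes suffice for small regret $\varepsilon$ (Yin et al., 2021). Sharp single-policy bounds are also known (Li et al., 2024). These rates rest on the total-variance argument of Azar et al. (2013), and they grow at least linearly with the number of atoms.

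**Selecting an abstraction.** The Bellman quotient is the coarsest bisimulation (Givan et al., 2003). Jiang et al. (2015) select among nested abstractions, whereas our candidates are arbitrary. The piecewise-constant functions of one bisimulation are Bellman complete (Chen & Jiang, 2019), and Xi & Xie (2026) settle the horizon dependence under completeness and concentrability. A union over candidates need not be complete, so these results do not apply here. Block-MDP decoding (Jedra et al., 2023) relies on an emission structure that we do not assume.

**Pairwise comparisons.** Testing on the common refinement of two candidates is the idea behind the tournament of Xie & Jiang (2021). They obtain an $\varepsilon^{-4}$ rate under a concentrability condition on transitions. Jia et al. (2024) relate policy evaluation to coverage in an aggregated model. Both works concern average accuracy with general function classes, while we need accuracy at every atom. We borrow the pairwise cells. To our knowledge, the common-coarsening rule and the characterization by link coverage are new. The components of our overlap graph are the common part of Gács & Körner (1973).

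**Proof techniques.** Comparing trajectory laws in Hellinger distance is standard (Foster et al., 2021). Our second learner is in the spirit of Goldenshluger & Lepski (2008). Its handling of variance is related to the monotone bonuses of Zhang et al. (2021). The lower bounds use two-point testing (Tsybakov, 2009), the mixture method (Ingster & Suslina, 2003), and error amplification as in Wang et al. (2021).

## 3 Which Observations Must Be Covered?

**Master model.** We use the model of Anonymous (2027). There are stages $s=1,\dots,H$, finite atom sets $\mathcal U_s$, a single terminal atom, and a finite action set with $|\mathcal A|\ge2$. Rewards lie in $[0,1]$. Given the history and action, the mean reward $r_s(u,a)$ and the next-atom law $P_s(\cdot\mid u,a)$ depend only on the current atom and action. Put $B_s=H-s+1$.

The learner sees $n$ independent behavior episodes. Write
$$d_s(S,a)=\Pr(U_s\in S,\ A_s=a),\qquad q_s=\min_{u,a}d_s(\{u\},a).$$
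To compare with CBQ, take $\mathcal U_s$ to be the behavior support, which is closed under transitions under that paper's assumptions. Our results also allow $q_s=0$.

The *gap* of an atom is the difference between its best and second-best values of $Q^\star$. The *regret* of a policy is $\mathrm{Reg}_t(\pi)=\max_u\{V_t^\star(u)-V_t^\pi(u)\}$, evaluated in the true environment. It bounds the regret from every start law.

**Candidates and references.** At stage $s$ the learner has a set $\Phi_s$ of at most $m$ partitions of $\mathcal U_s$, each with at most $K$ blocks. A *row* is a pair consisting of a mean reward and a probability vector. Rows are compared by
$$\operatorname{dist}\big((r,p),(r',p')\big)=\max\{|r-r'|,\ h(p,p')\},\qquad h(p,p')=\|\sqrt p-\sqrt{p'}\|_2 .$$

A *reference* is a sequence $\phi^\circ_s\in\Phi_s$, unknown to the learner. It is *$\tau$-closed* if every block $z$ and action $a$ have a row $\theta_s(z,a)$ with
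$$\operatorname{dist}\Big(\big(r_s(u,a),(\phi^\circ_{s+1})_\#P_s(\cdot\mid u,a)\big),\ \theta_s(z,a)\Big)\le\tau\qquad\text{for all }u\in z .$$
For $\tau=0$ we say *closed*. The Bellman quotient is the coarsest closed sequence of partitions. Its separation $\zeta_s$ is the minimum, over pairs of distinct blocks, of $\max_a\{|r-r'|+B_{s+1}\mathrm{TV}(p,p')\}$, where $(r,p)$ and $(r',p')$ are their rows. With one block, $\zeta_s=\infty$.

**Cells and links.** A *cell* of two partitions is a nonempty intersection of a block of one with a block of the other. Their *overlap graph* is bipartite, with the blocks as vertices and the cells as edges. For action $a$, the edge $S$ has weight $d_s(S,a)$. Consider the overlap graphs of $(\phi_s^\circ,\phi)$ for all $\phi\in\Phi_s$ and all actions.

- The **cell coverage** $\kappa_s^{\rm cell}$ is the smallest edge weight.
- The **link coverage** $\kappa_s$ is the largest $x$ such that deleting all edges of weight below $x$ leaves the connected components of every graph unchanged.

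Taking $\phi=\phi_s^\circ$ gives the last inequality in
$$q_s\le\kappa_s^{\rm cell}\le\kappa_s\le\min_{z\in\phi^\circ_s,\ a}d_s(z,a).\tag{1}$$
A rare cell does not lower link coverage when a path of common cells joins its endpoints.

## 4 Common-Coarsening Quotients

Fix a confidence level $\delta\in(0,1)$ and a tolerance $\tau\ge0$. Set
$$\ell=\log\frac{4H|\mathcal A|mK^2}{\delta},\qquad\Gamma=K+\ell,\qquad\operatorname{rad}(N)=\sqrt{2\Gamma/N}.$$
Suppose the code $\widehat\phi_{s+1}$ has been built. Let $N(S,a)$ count the episodes with $U_s\in S$ and $A_s=a$. Let $\widehat\theta(S,a)$ be their mean reward together with their empirical law of $\widehat\phi_{s+1}(U_{s+1})$.

**Pooled certificates.** A candidate $\phi\in\Phi_s$ is *certified* if
$$\operatorname{dist}\big(\widehat\theta(S,a),\widehat\theta(S',a)\big)\le2\tau+\operatorname{rad}(N(S,a))+\operatorname{rad}(N(S',a))\tag{2}$$
for every $\psi\in\Phi_s$, every action $a$, and all cells $S,S'$ of $(\phi,\psi)$ that lie in one block of $\phi$ and have positive counts.

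**Algorithm 1: Common-coarsening quotient (CCQ).** Start from the terminal code and $\widehat V_{H+1}=0$. For $s=H,\dots,1$:

1. Find all certified candidates.
2. Join two atoms whenever some certified candidate puts them in one block. The connected components form $\widehat\phi_s$.
3. For each component $b$, let $(\widehat r,\widehat p)=\widehat\theta(b,a)$, with an arbitrary fixed row if the count is zero. Set $\widehat Q_s(b,a)=\widehat r+\widehat p\cdot\widehat V_{s+1}$ and $\widehat V_s(b)=\max_a\widehat Q_s(b,a)$.

Return the codes and the greedy policy $\widehat\pi$, breaking ties in a fixed order.

## 5 Guarantees and Matching Obstructions

### 5.1 Invariance, value, and retention

**Theorem 1 (Main guarantee).** *Fix a $\tau$-closed reference and define*
$$\epsilon_s=\tau+2\sqrt{\frac{\Gamma}{n\kappa_s}},\qquad\mathfrak E_t=8KB_t\Big(\sum_{s=t}^H\epsilon_s^2\Big)^{1/2}.$$
*For every $n$ there is an event of probability at least $1-\delta$ on which, for all $t$:*

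*(i) $\widehat\phi_t$ is a coarsening of $\phi_t^\circ$;*

*(ii) $\max_{u,a}|\widehat Q_t(\widehat\phi_t(u),a)-Q_t^\star(u,a)|\le\mathfrak E_t$;*

*(iii) $\mathrm{Reg}_t(\widehat\pi)\le2\mathfrak E_t$.*

For $\tau=0$ and $\kappa_s\ge\kappa$, this gives $\mathfrak E_1\le16K\sqrt{H^3\Gamma/(n\kappa)}$. When the reference is the Bellman quotient, clause (i) says that equivalent atoms always share a code. It needs neither coverage nor separation.

**Corollary 2 (Retention).** *On this event, if $2\mathfrak E_t<\Delta$, then CCQ acts optimally at every stage-$t$ atom of gap at least $\Delta$. Two such atoms with different optimal actions receive different codes.*

*Proof.* By (ii), the optimal action wins by at least $\Delta-2\mathfrak E_t>0$. Atoms with the same code receive the same action. ∎

### 5.2 Recovering the quotient

**Theorem 3 (Exact recovery).** *Let $\tau=0$ and let the reference be the Bellman quotient. Suppose that for all $s\ge t$,*
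$$\zeta_s>8B_s\sqrt{\Gamma/n}\ \min\Big\{K/\sqrt{\kappa_s},\ 1/\sqrt{\kappa_s^{\rm cell}}\Big\}.$$
*Then on the event of Theorem 1, $\widehat\phi_s$ equals the Bellman quotient for all $s\ge t$.*

CBQ requires $\zeta_s>16\sqrt2\sum_{j\ge s}B_j\sqrt{\Gamma_{\rm dev}/(nq_j)}$, where $\Gamma_{\rm dev}$ is its alphabet-plus-logarithm complexity. Suppose $H\ge2$ and the alphabets have a common size, and take $K=|\mathcal U|$ so that no candidate is excluded. Then $\Gamma\le2\Gamma_{\rm dev}$, and the first term of that sum already implies our condition.

### 5.3 Unknown size and approximate candidates

Theorem 1 uses a budget $K$ and pays for it. The following learner does neither. List any class of partitions as $\phi_1,\phi_2,\dots$ by nondecreasing number of blocks, ending with the identity. The list may depend on the stage.

Let $S_{ij}(u)$ be the cell of $(\phi_i,\phi_j)$ containing $u$. For a cell $S$, let $j$ be the first index at which it occurs as $S_{ij}(u)$ with $i\le j$. Put
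$$w_s(S)=\frac1{4j^3|\phi_j|^2}+\frac{\mathbf 1\{|S|=1\}}{2|\mathcal U_s|},\qquad\ell_s(S)=\log\frac{8H|\mathcal A|}{\delta\,w_s(S)} .$$

**Algorithm 2: Successive projection.** Fix a resolution $\omega\ge0$ and set $\widetilde V_{H+1}=0$. For $s=H,\dots,1$:

1. For each cell $S$ and action $a$, let $\bar y$ and $v$ be the mean and plug-in variance of $R_s+\widetilde V_{s+1}(U_{s+1})$ over the $N=N(S,a)$ episodes. Form the interval $[\bar y-b,\bar y+b]$, where $b=2\sqrt{v\xi}+9B_s\xi$ and $\xi=\ell_s(S)/N$. Use $\mathbb R$ if $N=0$.
2. For each $(u,a)$, start at $x_0=0$. Let $x_j$ be the point nearest to $x_{j-1}$ in the convex hull of the intervals of $S_{ij}(u)$, $i\le j$. The last point is $\widetilde Q_s(u,a)$. Set $\widetilde V_s=\max_a\widetilde Q_s$.
3. Let $\widehat\phi_s$ be the first candidate on whose blocks every $\widetilde Q_s(\cdot,a)$ varies by at most $2\omega$. Let $\widehat Q_s$ be the midpoint of that range, and act greedily.

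**Theorem 4 (Oracle inequality).** *Fix any listed candidates $\phi_s^\circ=\phi_{j_s}$, and any functions $F_s(\cdot,a)$ with values in $[0,B_s]$ that are constant on their blocks. With $F_{H+1}=0$, define*
$$\eta_s=\big\|F_s-r_s-P_s\max_aF_{s+1}\big\|_\infty,\qquad\Lambda_s=\max_{i\le j_s,\,u,\,a}\frac{\ell_s(S_{ij_s}(u))}{d_s(S_{ij_s}(u),a)},$$
$$\mathfrak F_t=3\sum_{s\ge t}\eta_s+\min\bigg\{20B_t\Big(\sum_{s\ge t}\frac{\Lambda_s}n\Big)^{1/2},\ 30\sum_{s\ge t}B_s\sqrt{\frac{\Lambda_s}n}\bigg\}.$$
*With probability at least $1-\delta$, the following hold for all $t$. The Q-error at stage $t$ is at most $\mathfrak F_t+\omega$, and $\mathrm{Reg}_t\le2\sum_{s\ge t}(\mathfrak F_s+\omega)$. Corollary 2 holds with $\mathfrak F_t+\omega$ in place of $\mathfrak E_t$. If $\omega\ge\mathfrak F_t$, then $|\widehat\phi_t|\le|\phi_t^\circ|$.*

Three choices relate this to the CBQ bound $\mathfrak A_t+\mathfrak S_t$, the sum of its bias and statistical terms.

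- **The identity, with $F=Q^\star$.** Here $\eta_s=0$ and $\Lambda_s\le\log(16H|\mathcal A||\mathcal U_s|/\delta)/q_s$. The second term of the minimum gives $\mathfrak F_t\le6\mathfrak S_t$. The first gives the rate $\sqrt{H^3\log(\cdot)/(nq)}$.
- **A reference with at most $K$ blocks.** Here $\Lambda_s\le\log(32H|\mathcal A|m^3K^2/\delta)/\kappa_s^{\rm cell}$, where $m$ and $\kappa_s^{\rm cell}$ refer to the candidates with at most $K$ blocks.
- **The approximate reference of CBQ.** Let $F$ solve the model built from one representative per block. Then $\sum_{s\ge t}\eta_s\le\mathfrak A_t$, and the learner need not know the tolerances.

### 5.4 What no learner can avoid

**Theorem 5 (Link coverage is necessary for every class).** *Fix any classes $\Phi_s$ as in Section 3 and any occupancies $d_1,\dots,d_H$. Let $\kappa_\star$ be the smallest link coverage over all stages and references, and assume $\kappa_\star>0$. Let $0<\Delta\le1/4$ and $\delta<1/4$.*

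*Let $n_\star$ be the least sample size at which some learner has the following property. In every model with these occupancies and a closed reference, it acts optimally at all atoms of gap at least $\Delta$ with probability at least $1-\delta$. Then*
$$\frac{\log(1/(4\delta))}{16K^2\,\kappa_\star\Delta^2}\ \le\ n_\star\ \le\ 1+\frac{1024K^2H^3\Gamma}{\kappa_\star\Delta^2}.$$

**Theorem 6 (The rate is tight).** *There is a universal $c>0$ with the following property. Let $H\ge4$, $K\ge6$, $m\ge(HK)^7$, $0<\kappa\le1/(64K)$ and $n\ge1$. There are candidate classes and a finite family of two-action models, each with a closed reference satisfying $\kappa_s^{\rm cell}\ge\kappa$, such that:*

*(a) On some member, any given learner errs with probability at least $1/3$ at an atom whose gap is at least*
$$c\min\Big\{H,\ \sqrt{H^3\log m/(n\kappa)}\Big\}.$$

*(b) Suppose a learner's policy depends only on the stage and the code. Suppose also that on every member its code coarsens the reference with probability at least $1-1/(8K)$. Then on some member, with probability at least $3/4$,*
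$$\mathrm{Reg}_1\ge c\min\Big\{H,\ K\sqrt{H^3\log m/(n\kappa)}\Big\}.$$

Part (a) matches the Q-error and retention rates of Theorem 4 at constant confidence. If also $\log m\ge K$ and $\delta=1/(8K)$, then $\Gamma=O(\log m)$, and part (b) matches Theorem 1 up to a universal constant.

Theorem 4 asks less of the reference, while Theorem 1 asks less of the data. The two advantages cannot be combined.

**Proposition 7 (Closure is needed).** *For $H\ge2$ there are two candidates with four blocks each and two models with the following properties. In each model, $Q^\star$ is constant on the blocks of a reference with link coverage at least $1/(64H)$. If $n\le2^{H-2}$, every estimator has Q-error at least $1/2$ with probability at least $1/4$ in one of the models.*

**Proof architecture.** If the next code coarsens the reference, the reference is certified, so the current code coarsens it too. Link coverage turns each merge into a short chain of well-sampled comparisons. Squared Hellinger errors then add along a trajectory, which gives $H^{3/2}$ for all policies at once (Appendices A.1–A.2). Theorem 4 follows from a potential argument (A.3). The obstructions are proved in A.4–A.6.

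## 6 Worked Examples

**Factored nuisance.** Let an atom be $(y,x)$, with a task value $y\in\mathcal Y$ and $D$ nuisance bits $x$. Rewards and the next task value depend only on $(y,a)$. Under the behavior law, the bits are uniform and independent of $(y,a)$. As in the random-POMDP benchmark of Anonymous (2027), a candidate partitions $\mathcal Y$ and keeps a subset of the factors.

Let $q_{\mathcal Y}$ be the smallest probability of a pair $(y,a)$. For $H\ge2$, the CBQ condition needs order $4^D|\mathcal Y|H^4/(q_{\mathcal Y}\Delta^2)$ episodes. With $K=|\mathcal Y|$, a candidate keeps at most $\log_2K$ bits. Hence $\kappa_s\ge q_{\mathcal Y}/K$ and $m\le K^K(D+1)^{\log_2K}$. Corollary 2 needs only
$$\operatorname{poly}(K)\,H^3\log(DH|\mathcal A|/\delta)\big/(q_{\mathcal Y}\Delta^2)$$
episodes.

**A combination that is never seen.** Let one candidate record green or red, and another record day or night. Suppose red at night never occurs, while the other three combinations have mass at least $\kappa$ under each action. Atom and cell coverage are zero. The three common cells span the overlap graph, so link coverage is at least $\kappa$. If either candidate is closed, Theorem 1 controls the action at a red light at night.

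**No structure.** If $\Phi_s$ contains all partitions with at most $K\ge2$ blocks, moving the rarest atom to another block makes its cell a bridge. Then $\kappa_s=q_s$, and atom coverage is necessary.

## 7 Discussion and Conclusion

**What to collect.** The data must connect the blocks of competing representations. They need not contain every combination of cue and nuisance.

**Scope.** Both learners enumerate the candidate class. The additive $K$ in $\Gamma$ is not shown to be necessary, and the threshold of Theorem 3 is not claimed to be sharp. For learners allowed to keep nuisance, the best power of $K$ under link coverage remains open. We report no experiments.

**Conclusion.** The evidence needed to keep a rare cue is set by how candidate representations overlap. Merging everything that a certified candidate merges attains this coverage scale and removes nuisance at every sample size.

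## A Complete Proofs

### A.1 Preliminaries

We use the standard inequalities $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. Applying a map to both laws cannot increase $h$. Since $h^2$ is convex in each argument, balls of $\operatorname{dist}$ are convex. Besides Hoeffding's inequality, we use four published facts.

- **(F1)** If $N$ is binomial with mean $\nu$, then $\Pr(N<\nu/2)\le e^{-\nu/8}$.
- **(F2)** (Agrawal, 2020.) Let $\widehat p$ be the empirical law of $N$ independent draws from a law $p$ on $k$ points. For $0\le\lambda<N$, we have $\mathbb Ee^{\lambda\mathrm{KL}(\widehat p\|p)}\le(1-\lambda/N)^{-(k-1)}$.
- **(F3)** (Maurer & Pontil, 2009, Theorem 4.) Take $N\ge2$ i.i.d. variables in $[0,B]$ with unbiased sample variance $V$. With probability at least $1-4e^{-L}$, the sample mean is within $\sqrt{2VL/N}+7BL/(3(N-1))$ of its expectation.
- **(F4)** (Bretagnolle–Huber; see Tsybakov, 2009.) The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.

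Fix $(s,S,a)$ and condition on which episodes satisfy $U_s\in S$, $A_s=a$. Those episodes are then i.i.d. All deviation inequalities are applied under this conditioning and then averaged.

**Lemma 8 (Confidence event).** *With probability at least $1-\delta$, the following hold for every $s$, every $a$, and every cell $S$ of $(\phi_s^\circ,\phi)$ with $\phi\in\Phi_s$.*

*(a) If $N=N(S,a)\ge1$ and $S$ lies in the reference block $z$, then the empirical row of $(S,a)$, computed with next code $\phi_{s+1}^\circ$, is within $\tau+\operatorname{rad}(N)$ of $\theta_s(z,a)$.*

*(b) If $nd_s(S,a)\ge8\ell$, then $N(S,a)\ge nd_s(S,a)/2$.*

*Proof.* The population row of $(S,a)$ is a mixture of rows of atoms in $z$. By convexity it is within $\tau$ of $\theta_s(z,a)$.

By (F2) with $\lambda=N/2$, the Hellinger error exceeds $\operatorname{rad}(N)$ with probability at most $2^{K-1}e^{-\Gamma}\le e^{-\ell}$. By Hoeffding's inequality, the reward error does so with probability at most $2e^{-\ell}$. By (F1), claim (b) fails with probability at most $e^{-\ell}$. There are at most $H|\mathcal A|mK^2$ triples $(s,S,a)$, and a union bound finishes the proof. ∎

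### A.2 Proofs of Theorems 1 and 3

Work on the event of Lemma 8.

**Step 1: invariance.** Suppose $\widehat\phi_{s+1}=g\circ\phi_{s+1}^\circ$ for some map $g$, as holds at the terminal stage. Let $\theta'(z,a)$ be $\theta_s(z,a)$ with its law pushed through $g$. Contraction of $h$ holds for every $g$, including one that depends on the data. So each cell $S\subseteq z$ in Lemma 8(a) satisfies
$$\operatorname{dist}\big(\widehat\theta(S,a),\theta'(z,a)\big)\le\tau+\operatorname{rad}(N(S,a)).\tag{3}$$
By the triangle inequality, $\phi_s^\circ$ passes (2). It is therefore certified, and $\widehat\phi_s$ coarsens it. Backward induction proves Theorem 1(i).

**Step 2: merged blocks have close rows.** Assume $n\kappa_s\ge8\ell$ and fix an action $a$. Call a cell of $(\phi^\circ_s,\phi)$ *heavy* if $d_s(S,a)\ge\kappa_s$. By Lemma 8(b), a heavy cell has $\tau+\operatorname{rad}(N)\le\epsilon_s$.

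Call reference blocks $z,z'$ *adjacent* if $\operatorname{dist}(\theta'(z,a),\theta'(z',a))\le4\epsilon_s$. Suppose a block of a certified $\phi$ meets $z$ and $z'$ in heavy cells. Test (2) with $\psi=\phi_s^\circ$, together with two uses of (3), shows that $z$ and $z'$ are adjacent.

Now suppose a block of a certified $\phi$ meets $z$ and $z'$ in arbitrary cells. Then $z$ and $z'$ lie in one component of the overlap graph. By the definition of $\kappa_s$, a path of heavy cells joins them. Consecutive reference blocks on this path are adjacent.

It follows that any two reference blocks inside one learned block are joined by a chain of adjacent blocks. A shortest chain has at most $K-1$ steps, so
$$\operatorname{dist}\big(\theta'(z,a),\theta'(z',a)\big)\le4(K-1)\epsilon_s.\tag{4}$$

By (1), each reference block is itself a heavy cell. For a learned block $b$, the row $\widehat\theta(b,a)$ is a convex combination of the rows $\widehat\theta(z,a)$ with $z\subseteq b$. Combining $\tau$-closure, (3), (4) and convexity gives, for all $u\in b$,
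$$\operatorname{dist}\Big(\big(r_s(u,a),(\widehat\phi_{s+1})_\#P_s(\cdot\mid u,a)\big),\ \widehat\theta(b,a)\Big)\le\tau+4(K-1)\epsilon_s+\epsilon_s\le\gamma_s,\tag{5}$$
where $\gamma_s=4K\epsilon_s$.

**Step 3: from rows to values.** If some $\gamma_s\ge1/2$ with $s\ge t$, then $\mathfrak E_t\ge B_t$, and (ii) and (iii) are trivial. Otherwise $n\kappa_s\ge8\ell$ for all $s\ge t$, and (5) applies.

Define a model $M'$ on the atoms. At $(u,a)$, take the reward and the law of the next code from $\widehat\theta(\widehat\phi_s(u),a)$. Given the next code, draw the next atom from $P_s(\cdot\mid u,a)$ conditioned on that code. If the code has true probability zero, use any atom in it.

The learned code is closed in $M'$. Hence the optimal action values of $M'$ are $\widehat Q_s(\widehat\phi_s(u),a)$, and $\widehat\pi$ is optimal in $M'$.

The two models have the same conditional laws within codes. By (5), their transition laws have affinity $\sum_{u'}\sqrt{P_sP_s'}\ge1-\gamma_s^2/2$. Fix a Markov policy and a start $(u,a)$ at stage $t$. Summing out the stages from last to first shows that the trajectory laws have affinity at least
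$$\prod_{s\ge t}(1-\gamma_s^2/2)\ge1-\tfrac12\sum_{s\ge t}\gamma_s^2 .$$
Their total variation distance is therefore at most $(\sum_{s\ge t}\gamma_s^2)^{1/2}$.

The sum of mean rewards along a trajectory lies in $[0,B_t]$. So the two values of the policy differ by at most
$$B_t\Big(\sum_{s\ge t}\gamma_s^2\Big)^{1/2}+\sum_{s\ge t}\gamma_s\le2B_t\Big(\sum_{s\ge t}\gamma_s^2\Big)^{1/2}=\mathfrak E_t .$$
Maximizing over policies proves (ii). Applying the bound to a truly optimal policy and to $\widehat\pi$ proves (iii). ∎

**Proof of Theorem 3.** Suppose the quotient has been recovered at stage $s+1$, so that $\theta'=\theta_s$ up to labels. If recovery fails at stage $s$, then by (i) some block of a certified candidate meets two quotient blocks $z\ne z'$.

In that case $\zeta_s\le B_s$. The hypothesis then forces $n\kappa'>64\Gamma$, where $\kappa'$ is whichever coverage attains the minimum. So Lemma 8(b) applies at that coverage.

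If $\kappa'=\kappa_s$, use (4). If $\kappa'=\kappa_s^{\rm cell}$, apply (2) and (3) directly to the two cells. In either case, for every $a$,
$$\operatorname{dist}\big(\theta_s(z,a),\theta_s(z',a)\big)\le8\sqrt{\Gamma/n}\,\min\Big\{K/\sqrt{\kappa_s},\ 1/\sqrt{\kappa_s^{\rm cell}}\Big\}.$$
Since $\mathrm{TV}\le h$ and $1+B_{s+1}=B_s$, this contradicts the hypothesis. Backward induction completes the proof. ∎

### A.3 Proof of Theorem 4

**Confidence event.** At most $j|\phi_j|^2$ cells first occur at index $j$. Hence $\sum_Sw_s(S)\le\pi^2/24+1/2<1$.

Let $W_s=\max_aF_s$, and consider the targets $y_i^\circ=R_s^{(i)}+W_{s+1}(U_{s+1}^{(i)})$. These involve no learned quantity. Denote their mean and plug-in variance on $(S,a)$ by $\bar y^\circ$ and $v^\circ$. If $S$ lies in the reference block of $u$, their expectation is within $\eta_s$ of $F_s(u,a)$.

By (F3), (F1) and a union bound, the following hold with probability at least $1-5\delta/8$. All such cells with $N\ge1$ satisfy
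$$|\bar y^\circ-F_s(u,a)|\le\eta_s+2\sqrt{v^\circ\xi}+5B_s\xi,\tag{6}$$
the case $N=1$ being trivial. All cells with $nd_s(S,a)\ge8\ell_s(S)$ satisfy $N\ge nd_s(S,a)/2$. Work on this event.

**What the projections guarantee.** Every interval meets $[0,B_s]$, so all iterates stay in $[0,B_s]$. Assume $\Lambda_s/n\le1/400$. Then the cells $S_{ij_s}(u)$ with $i\le j_s$ have positive counts and $\xi\le2\Lambda_s/n$.

The point $x_{j_s}$ is at most the upper endpoint of one of these cells. A later step $j$ can raise the iterate only to the lower endpoint of its hull. That endpoint is at most the lower endpoint for $S_{j_sj}(u)$.

So for $x=\widetilde Q_s(u,a)$ there are an observed cell inside the reference block of $u$ and a value $\sigma\in\{0,1\}$ such that
$$x\le\bar y-b+2\sigma b,\qquad\text{and}\qquad\xi\le2\Lambda_s/n\ \text{ if }\sigma=1.\tag{7}$$

**A potential.** Fix $t$ and $0\le\lambda\le1/(2B_t)$. For $s\ge t$, put
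$$g_s(z)=z+\frac{z^2}{2B_s},\qquad\Psi_s(x,f)=g_s(x-f)-\lambda(B_s^2-x^2).$$
On $[-B_s,B_s]$, the function $g_s$ is nondecreasing and 2-Lipschitz. On $[0,B_s]^2$, the potential $\Psi_s$ is nondecreasing in $x$ and nonincreasing in $f$.

Suppose $\Psi_{s+1}(\widetilde Q_{s+1},F_{s+1})\le c_{s+1}$ at every atom and action. Choosing the action that maximizes $\widetilde Q_{s+1}$ gives $\Psi_{s+1}(\widetilde V_{s+1},W_{s+1})\le c_{s+1}$.

Take the cell in (7). Let $y_i$ be its learned targets, and let $D_i=y_i-y_i^\circ$ have mean $\bar D$ and plug-in variance $v_D$. Write $B=B_s$ and $f=F_s(u,a)$. We have $g_s\le g_{s+1}$ and $B^2-y_i^2\ge B_{s+1}^2-\widetilde V_{s+1}(U_{s+1}^{(i)})^2$. Therefore
$$g_s(D_i)-\lambda(B^2-y_i^2)\le c_{s+1}.$$
At $s=H$ this holds directly with $c_{H+1}=0$, because $D_i=0$. Averaging over the cell gives
$$g_s(\bar D)+\frac{v_D}{2B}-\lambda(B^2-\bar y^2)+\lambda v\le c_{s+1}.\tag{8}$$

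Next, $\sqrt{v^\circ}\le\sqrt v+\sqrt{v_D}$ and $2\sqrt{v_D\xi}\le v_D/(4B)+4B\xi$. With (6) and (7), these give
$$x-f\le\bar D+\eta_s+\frac{v_D}{4B}+2\sigma b .$$
Also $x^2\le\bar y^2+2B\sigma b$. By monotonicity and the Lipschitz bound, followed by (8),
$$\Psi_s(x,f)\le c_{s+1}+2\eta_s-\lambda v+5\sigma b.\tag{9}$$

**First bound.** Let $\Lambda=\sum_{s\ge t}\Lambda_s$. We may assume $\Lambda/n\le1/400$, since otherwise the bound exceeds $B_t$. Take $\lambda=10\sqrt{\Lambda/n}/B_t$. Since $B\le1/(2\lambda)$,
$$5b=10\sqrt{v\xi}+45B\xi\le\lambda v+47.5\,\xi/\lambda .$$
So (9) allows $c_s=c_{s+1}+2\eta_s+95\Lambda_s/(n\lambda)$. Using $z\le g_t(z)$,
$$\widetilde Q_t-F_t\le\lambda B_t^2+c_t\le2\sum_{s\ge t}\eta_s+20B_t\sqrt{\Lambda/n}.$$

**Second bound.** Take $\lambda=0$. If $\Lambda_s/n\le1/400$ and $\sigma=1$, then $v\le B^2/4$ and $\xi\le1/200$ give $b\le2B\sqrt\xi$. Hence $5\sigma b\le30B\sqrt{\Lambda_s/n}$. If $\Lambda_s/n>1/400$, then directly $\Psi_s\le3B/2\le30B\sqrt{\Lambda_s/n}$. In both cases we may take $c_s=c_{s+1}+2\eta_s+30B_s\sqrt{\Lambda_s/n}$.

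**The other direction.** Replace $R_s$, $\widetilde Q_s$ and $F_s$ by $1-R_s$, $B_s-\widetilde Q_s$ and $B_s-F_s$. Intervals and projections are reflected, and maxima over actions become minima. The passage from action values to values now uses the action that minimizes the reflected $F_{s+1}$. All other steps are unchanged, so the same bounds hold for $F_t-\widetilde Q_t$.

**Conclusion.** The Bellman recursion gives $\|F_t-Q_t^\star\|_\infty\le\sum_{s\ge t}\eta_s$. Thus $\widetilde Q_t$ is within $\mathfrak F_t$ of both $F_t$ and $Q_t^\star$. Step 3 of Algorithm 2 adds at most $\omega$.

If $\omega\ge\mathfrak F_t$, the reference passes that step, so the selected candidate is no larger. A greedy action loses at most $2(\mathfrak F_s+\omega)$ in $Q_s^\star$. This proves retention, and summing the losses along the true rollout bounds the regret. ∎

### A.4 Proof of Theorem 5

The upper bound is Corollary 2. For the lower bound, take a stage $t$ and a reference $\phi^\circ_t$ attaining $\kappa_\star$. By maximality in the definition of link coverage, there are $\phi\in\Phi_t$ and an action $a$ for which deleting the edges of weight at most $\kappa_\star$ splits a component.

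Take one of the resulting pieces. Let $X$ be the union of its $\phi_t^\circ$-blocks and $X'$ the union of its $\phi$-blocks. Then $X\triangle X'$ is the union of the cells leaving the piece. It is nonempty, and $d_t(X\triangle X',a)\le K^2\kappa_\star$.

In both models, draw the atoms independently across stages with the prescribed marginals, and draw actions with the prescribed conditionals. Rewards vanish outside stage $t$. At stage $t$, one fixed action $a'\ne a$ pays $1/2$, and all actions other than $a$ and $a'$ pay zero.

In the first model, $a$ pays a Bernoulli reward of mean $\frac12+\Delta$ on $X$ and $\frac12-\Delta$ elsewhere. The second model uses $X'$ in place of $X$. Transitions do not depend on the current atom. So any reference using $\phi_t^\circ$ is closed in the first model, and any reference using $\phi$ is closed in the second.

At an atom of $X\triangle X'$, the two models have different optimal actions and gap $\Delta$. The data laws satisfy
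$$\mathrm{KL}\le nK^2\kappa_\star\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16nK^2\kappa_\star\Delta^2 .$$
By (F4), success in both models requires $\mathrm{KL}\ge\log(1/(4\delta))$. ∎

### A.5 Proof of Theorem 6

Set
$$T=\lfloor H/2\rfloor,\qquad G=H-T,\qquad k=K-4,\qquad M=\lfloor m/K\rfloor,\qquad p=32\kappa .$$
Then $M\ge(HK)^6$, $\log M\ge\frac12\log m$, $k\ge K/3$ and $T\ge H/3$.

**Models.** The actions are $\pm1$, and the behavior policy is uniform. The atoms are:

- *live* atoms $(i,x)$, with a level $i\in[k]$ and bits $x\in\{\pm1\}^M$;
- two absorbing atoms, *good* and *bad*;
- a *gate*, present only at stage 1, whose two actions lead to levels 1 and 2.

Initially each level has mass $p$ and the gate has mass $2p$. Good and bad share the remainder equally, and this remainder is at least $1/2$. The bits are drawn afresh and uniformly at every stage. Good pays 1 at each stage after $T$, and all other rewards are zero.

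At a stage $s\le T$, a live atom exits with probability $1/T$. An exit under action $a$ leads to good with probability $(1+a\vartheta_s(i,x))/2$, and otherwise to bad. Here
$$\vartheta_s(i,x)=\vartheta(i)+\beta\,x_{j_s}\mathbf 1\{i\in J\},$$
with $|\vartheta(i)|\le1/2$, $\beta\le1/2$, $|J|\le2$ and hidden indices $j\in[M]^T$. There are no exits after stage $T$.

Without an exit, the level is kept in part (a) and redrawn uniformly in part (b). In both cases each level always has mass between $p/4$ and $2p$. The *base model* has $J=\varnothing$.

**Candidates.** Every candidate keeps good, bad and the gate as separate blocks. On live atoms we allow:

- the level $i$;
- the level, with level $l\in\{1,2\}$ split by one bit $x_j$;
- the value $2i+x_j\mathbf 1\{i\in\{l,l+1\}\}$, for $l<k$ and $j\le M$.

There are at most $1+(k+1)M\le m$ candidates, each with at most $k+4=K$ blocks. Every live cell contains a level restricted by at most two bits. Its mass under each action is therefore at least $\frac p4\cdot\frac14\cdot\frac12=\kappa$. The remaining cells also have mass at least $\kappa$.

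**Lemma 9 (Hidden indices).** *Suppose $\beta\le\beta_0:=\sqrt{T\log M/(11np)}$. Then the data law averaged over uniform $j$ is within $1/(8K)$ of the base law in total variation.*

*Proof.* An episode exits at most once. At its exit, let $Z=a$ if it goes to good and $Z=-a$ if it goes to bad. The likelihood ratio of one episode with respect to the base model is
$$L_j=1+\sum_{s\le T}\mathbf 1\{\text{exit from }J\text{ at }s\}\,\frac{\beta Z\,x_{s,j_s}}{1+Z\vartheta(i)} .$$

In the base model, the bits are centered and independent of the levels, actions and exits. Given an exit from level $i$,
$$\mathbb E(1+Z\vartheta(i))^{-2}=(1-\vartheta(i)^2)^{-1}\le4/3 .$$
An exit from $J$ at stage $s$ has probability at most $4p/T$. Hence
$$\mathbb E[L_jL_{j'}]\le1+\frac{16p\beta^2}{3T}\,\#\{s:j_s=j_s'\}.$$

Raise this to the power $n$ and average over independent uniform $j,j'$. Since $16np\beta^2/(3T)\le\frac12\log M$,
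$$1+\chi^2\le\mathbb E\,M^{\#\{s:j_s=j_s'\}/2}\le(1+M^{-1/2})^T\le1+2T/\sqrt M .$$
Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\frac12\sqrt{H/(HK)^3}\le1/(8K)$. ∎

**Part (a).** Keep the levels. Take $\vartheta(i)=0$, $\beta=\min\{1/2,\beta_0\}$, and $J=\{1\}$ or $J=\{2\}$. Splitting the level in $J$ by $x_{j_s}$ gives a closed reference, with any index used after stage $T$.

On that level the optimal policy plays $a=x_{j_s}$. So the gate action leading to it is better by
$$\frac{G\beta}2\Big(1-(1-1/T)^{T-1}\Big)\ge\frac{H\beta}8 .$$
By Lemma 9, the two mixtures are within $1/(4K)\le1/24$ in total variation. Any learner therefore errs at the gate with probability at least $1/3$ on some member. Substituting $\beta$ proves (a).

**Part (b).** Redraw the levels. Take $\beta=\min\{1/(2k),\beta_0\}$ and $\vartheta(i)=\beta(2i-k-1)$. In the base model, the level is a closed reference. For $J=\{l,l+1\}$, the value $2i+x_{j_s}\mathbf 1\{i\in J\}$ determines $\vartheta_s$, so it gives a closed reference. This reference joins atoms of level $l$ with atoms of level $l+1$.

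Let $E_0$ be the event that the learned code is constant on each level at all stages $s\le T$. For $1\le l<k$, let $E_l$ be the event that, at all these stages, some atom of level $l$ shares a code with some atom of level $l+1$.

In the base model, $E_0$ fails with probability at most $1/(8K)$. The same bound holds for $E_l$ in every model with $J=\{l,l+1\}$. By Lemma 9, $E_l$ fails in the base model with probability at most $1/(4K)$. So in the base model all these events hold together with probability at least $3/4$.

On their intersection, all live atoms share one code at each stage $s\le T$. Start from a uniform live atom. The learner's action is then independent of the current level, so its exits reach good with probability $1/2$. The optimal policy achieves $(1+\mathbb E|\vartheta(i)|)/2$, and $\mathbb E|\vartheta(i)|\ge\beta k/3$. An exit occurs with probability at least $1/2$. Thus
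$$\mathrm{Reg}_1\ge G\cdot\frac12\cdot\frac{\beta k}6\ge\frac{H\beta k}{24}.$$
Substituting $\beta$ proves (b). The family in the theorem is the union of the models used in the two parts. ∎

### A.6 Proof of Proposition 7

The atoms are $00,01,10,11$, a sink and a reservoir, and the actions are 0 and 1. One candidate records the first bit and the other records the second. Both keep the sink and the reservoir as separate blocks.

Each atom other than the reservoir has initial mass $1/(16H)$. The sink is absorbing. The reservoir moves to each bit pair with probability $1/(16H)$ and otherwise stays. Neither pays a reward. The reservoir always has mass at least $1/2$, so every atom always has mass at least $1/(32H)$.

At a bit pair, action 0 pays nothing and leads to the sink. Put $e_s=2^{-s}$. For $s<H$, action 1 has Bernoulli rewards and acts as follows.

| Atom | Mean reward | Next atom | $Q_s^\star(\cdot,1)$, model 1 | $Q_s^\star(\cdot,1)$, model 2 |
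|---|---|---|---|---|
| 00 | $e_s$ | 01 | $2e_s$ | $e_s$ |
| 01 | $2e_s$ in model 1, $0$ in model 2 | sink | $2e_s$ | $0$ |
| 10 | $e_s$ | sink | $e_s$ | $e_s$ |
| 11 | $0$ | 01 | $e_s$ | $0$ |

At stage $H$, the mean rewards of action 1 are the entries of the last two columns. Those columns then hold at every stage, because $2e_{s+1}=e_s$. So $Q^\star$ depends only on the first bit in model 1 and only on the second bit in model 2.

The behavior policy is uniform, except that at $01$ it takes action 1 with probability $2^{-H}$. The cells $00$, $10$ and $11$ connect the four bit blocks. Hence the link coverage of either candidate is at least $1/(64H)$.

An episode visits $01$ at most once. Away from that atom, the models differ only at stage $H$, and by at most $2^{-H}$ in mean reward. The data laws are thus within $n2^{1-H}\le1/2$ in total variation. Yet $Q_1^\star(01,1)$ equals 1 in model 1 and 0 in model 2. Any estimator therefore errs by at least $1/2$ with probability at least $1/4$ in one of them. ∎
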